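\documentclass[12pt,oneside,reqno]{amsart}
\usepackage{mathrsfs,amsmath,amssymb}
\usepackage{fullpage}
\numberwithin{equation}{section}
\newtheorem{teo}{Theorem}[section]
\newtheorem{pro}[teo]{Proposition}
\newtheorem{lem}[teo]{Lemma}
\newtheorem{cor}[teo]{Corollary}
\newtheorem{rem}[teo]{Remark}
\DeclareMathOperator{\supp}{supp}
\DeclareMathOperator{\Tr}{Tr}

\title{The critical time for the liberation of two projections}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\begin{abstract}
For all traces $0<p\le q\le 1-p$, we find the exact time $T(p,q)$ after which the subordination domain of the liberation process lies at a positive distance from the unit circle, for every pair of projections with these traces. It is the larger of the first zeros of two explicit elementary functions. Depending on the traces, it is attained by the orthogonal pair or by the nested pair. As a consequence, Brownian conjugation during a time $t$ upgrades convergence in distribution to strong convergence, for all deterministic pairs of projection matrices with limiting traces $p,q$, if and only if $t\ge T(p,q)$.
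\end{abstract}
\maketitle

\section{Introduction}
In Euclidean geometry, the relative position of two subspaces with orthogonal projections $P,Q$ is recorded by their principal angles $\theta_j$, through
\begin{equation*}
\mathrm{spec}\left(PQP|_{\mathrm{ran}\,P}\right)=\{\cos^2\theta_j\}.
\end{equation*}
The liberation process, on which Voiculescu \cite{Voi} based his free mutual information $i^*$, sets these angles in motion. Collins and Kemp \cite{CK} and Izumi and Ueda \cite{IU} analyzed this motion in order to compare $i^*$ with the orbital free entropy $\chi_{orb}$. The latter authors found that it is governed by a L\"owner chain, and Hamdi \cite{Ham1,Ham2} developed this subordination theory to treat the identity $i^*=-\chi_{orb}$ for arbitrary traces.

Let $(\mathscr{A},\tau)$ be a $W^*$-probability space with a faithful normal trace. Let $P,Q\in\mathscr A$ be nontrivial projections with traces $p,q$, let $U_t$ be a free unitary Brownian motion free from them, and put $Q_t=U_tQU_t^*$. We may exchange the projections or pass to complements, so we always assume that
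\begin{equation}\label{normal}
0<p\le q\le 1-p,\qquad\text{and we set}\quad a=q-p,\quad b=1-p-q.
\end{equation}
Let $\nu_t$ be the spectral distribution of the unitary $(2P-1)(2Q_t-1)$, and define on the unit disc $\mathbb D$
\begin{equation*}
H(t,z)=\int_{\mathbb T}\frac{\xi+z}{\xi-z}\,d\nu_t(\xi),\qquad \Phi(z)=a\frac{1-z}{1+z}+b\frac{1+z}{1-z},\qquad K=\sqrt{H^2-\Phi^2}.
\end{equation*}
The flow $\partial_t\phi_t=\phi_tH(t,\phi_t)$, $\phi_0(z)=z$, maps a domain $\Omega_t\subset\mathbb D$ conformally onto $\mathbb D$. Its inverse $\eta_t$ satisfies (see \cite[Proposition 3.1]{IU} and \cite[Proposition 3.4]{Ham1})
\begin{equation}\label{subor}
K(t,z)=K(0,\eta_t(z)).
\end{equation}

Much of \cite{Ham2} is a study of the set $\overline{\Omega_t}\cap\mathbb T$, the only place through which the boundary behavior of the initial data can reach $K(t,\cdot)$. We ask the following question. \emph{Given the two traces, exactly how long can this set remain nonempty, and which pair of projections keeps it longest?}

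To state the answer, put $k=\sqrt{1-4pq}$ and
\begin{equation}\label{Jpq}
\begin{split}
J_{p,q}(t)={}&\left(\cosh\frac{kt}2-\frac1k\sinh\frac{kt}2\right)^2\\
&-\frac{2pq(1-p-q)}{k^2}\left(t\cosh kt-(t+1)\frac{\sinh kt}{k}+2\,\frac{\cosh kt-1}{k^2}\right),
\end{split}
\end{equation}
with $J_{1/2,1/2}(t)=(1-t/2)^2$. This function has a first positive zero $t_{p,q}$ (Lemma \ref{corner}). We set
\begin{equation*}
T(p,q)=\max\{t_{p,q},\ t_{p,1-q}\}.
\end{equation*}
The first time belongs to the orthogonal pair $PQ=0$, and the second to the nested pair $P\le Q$. Below, $U_t^N$ is the Brownian motion on $U(N)$, normalized so as to converge to $U_t$.

\begin{teo}\label{main}
Let $0<p\le q\le1-p$ and $t>0$. If $t>T(p,q)$, then $\overline{\Omega_t}\subset\mathbb D$ for every pair of projections with traces $p,q$. If $t<T(p,q)$, this fails for the orthogonal or for the nested pair. Moreover, the following are equivalent.
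\begin{enumerate}
\item $t\ge T(p,q)$.
\item Whenever deterministic $N\times N$ projections $(P_N,Q_N)$ converge in distribution to a pair $(P,Q)$ with traces $p,q$, we have almost surely, for every noncommutative polynomial $f$,
\begin{equation*}
\lim_{N\to\infty}\left\|f\left(P_N,U_t^NQ_N(U_t^N)^*\right)\right\|=\|f(P,Q_t)\|.
\end{equation*}
\item For every pair with traces $p,q$, the spectrum of $PQ_tP$ in $P\mathscr AP$ is connected.
\item For every pair with traces $p,q$, the algebra $C^*(1,P,Q_t)$ is isomorphic to the unital $C^*$-algebra generated by two free projections with traces $p,q$.
\end{enumerate}
\end{teo}

When $q\le1/2$, the nested pair is the most strongly correlated one, so one might expect it always to be the slowest. This is false, and neither term of the maximum can be dropped.

\begin{pro}\label{values}
For $0<p\le q\le1-p$ we have
\begin{equation}\label{T0}
T(p,q)\le T(p,p)=t_{p,1-p}=T_0:=\frac{1}{1-2p}\log\frac{1-p}{p},
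\end{equation}
where $T_0=2$ if $p=1/2$. For $p<1/2$ close to $1/2$ we have $t_{p,p}<t_{p,1-p}$. On the other hand, $t_{p,2p}-t_{p,1-2p}\to\frac12\log2$ as $p\to0$.
\end{pro}

For $p=q=1/2$, the measure $\nu_t$ is a free multiplicative convolution with the law of $U_{2t}$ \cite[Proposition 3.3]{IU}. Its support is then described by the results of Biane \cite{Bia2} and Zhong \cite{Zho}, and the time $2$ appears in \cite{DHH} for $P=Q$. Equal ranks are studied further by Demni and Hamdi \cite{DH2}. The number $T_0$ is also the value at the origin of the blow-up time in their work on the Brown measure of $U_tP$ \cite[Section 3]{DH1}. For general traces, the propagation of spectral edges is considered in \cite{CK} and the density in \cite{Ham3}. The limit in (2) is known at all times when $(P_N,Q_N)$ is already assumed to converge strongly \cite{CDK,BCC}. Theorem \ref{main} says that this assumption becomes superfluous exactly at time $T(p,q)$.

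The main difficulty is to optimize over all initial pairs. We show that the lifetime of a real characteristic is largest for pairs with a single principal angle, by viewing its position as the discriminant of a periodic spectral problem. A comparison argument then identifies the best angle.

Section 2 sets up the characteristic equations and proves the estimates that we need. Section 3 solves the extremal problem. Theorem \ref{main} and Proposition \ref{values} are proved in Section 4.

\section{Reminder and preliminaries}

Put $\alpha=1-2p=a+b$, $\beta=1-2q=b-a$ and $m=2p=1-\alpha$. Let $\sigma_t$ be twice the spectral distribution of $2PQ_tP-P$ in $(P\mathscr AP,\tau)$. It is a measure of mass $m$ on $[-1,1]$. For $y\in[-1,1]$, let $P^y,Q^y\in M_2(\mathbb C)$ be rank one projections with $\Tr(P^yQ^y)=(1+y)/2$. The two subspaces theorem \cite{Hal} gives
\begin{equation}\label{halmos}
\tau(f(P,Q_t))=\frac12\int\Tr f(P^y,Q^y)\,d\sigma_t(y)+af(0,1)+bf(0,0).
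\end{equation}
Hence $\nu_t=a\delta_{-1}+b\delta_1+\tilde\sigma_t$, where $\tilde\sigma_t$ is the symmetric measure on $\mathbb T$ whose image under $\xi\mapsto\Re\xi$ is $\sigma_t$. Formula \eqref{halmos} also shows that every measure of mass $m$ on $[-1,1]$ occurs as $\sigma_0$. The orthogonal pair has $\sigma_0=m\delta_{-1}$ and the nested pair has $\sigma_0=m\delta_1$. Replacing $Q$ by $1-Q$ preserves \eqref{normal}, exchanges $a$ and $b$, and reflects $\sigma_t$ and $\Omega_t$ through the origin. We call this operation \emph{the reflection}.

By \cite[(3.1)]{IU}, after an affine change of variable, the Cauchy transform $G(t,u)=\int(u-y)^{-1}d\sigma_t(y)$ solves
\begin{equation*}
\partial_tG=\partial_u\left[\tfrac12(u^2-1)G^2+(\alpha u+\beta)G\right].
\end{equation*}
We identify $\mathbb D\setminus\{0\}$ with $\mathbb C\setminus[-1,1]$ through $u=(z+z^{-1})/2$, and keep the symbols $\Omega_t,\phi_t,\eta_t$ in both coordinates. Then
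\begin{equation*}
L:=H-\Phi=\frac{z^{-1}-z}{2}\,G,\qquad K^2=L^2+2L\Phi=(u^2-1)G^2+2(\alpha u+\beta)G.
\end{equation*}
Along the L\"owner flow, $u_s=\phi_s(u_0)$ and $g_s=G(s,u_s)$ solve the autonomous system
\begin{equation}\label{sys}
\dot u=(1-u^2)g-\alpha u-\beta,\qquad \dot g=g(\alpha+ug).
\end{equation}
The quantity $c=\alpha^2+(u^2-1)g^2+2(\alpha u+\beta)g$ is conserved, which is \eqref{subor}. Direct computation gives
\begin{equation}\label{second}
\dot u^2=(c-\alpha^2)(u^2-1)+(\alpha u+\beta)^2,\qquad \ddot u=cu+\alpha\beta.
\end{equation}
Therefore (compare \cite[Proposition 3.5]{Ham1})
\begin{equation}\label{explicit}
u_s=u_0\cosh(s\sqrt c)+\dot u_0\,\frac{\sinh(s\sqrt c)}{\sqrt c}+\alpha\beta\,\frac{\cosh(s\sqrt c)-1}{c}.
\end{equation}
We write $u_s(x,\gamma)$ for the right-hand side when $(u_0,g_0)=(x,\gamma)$. It is an entire function of $(s,x,\gamma)$.

\begin{lem}\label{X}
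Let $z\in\Omega_t\setminus\{0\}$. For $0\le s<t$, write $\phi_s(z)=e^{-\lambda-i\theta}\in\mathbb D$ and put $X=\coth(\lambda/2)\,\Re L(s,\phi_s(z))$. Then
\begin{equation}\label{Xineq}
\dot X\ge\frac{X^2}{1+\cosh\lambda}+\kappa X,\qquad
\kappa:=b\,\frac{1-\cos\theta}{\cosh\lambda-\cos\theta}+a\,\frac{1+\cos\theta}{\cosh\lambda+\cos\theta}\in[0,\alpha].
\end{equation}
Moreover, $m\le X\le m+2/(t-s)$ and
\begin{equation}\label{Xbounds}
|L|^2\le mX,\qquad |g_s|\le\frac{X}{1+\cosh\lambda},\qquad (1-|\cos\theta|)\int\frac{d\sigma_s(y)}{|u_s-y|^2}\le X.
\end{equation}
\end{lem}
\begin{proof}
Put $w=(1+\phi_s(z))/(1-\phi_s(z))$, so that
\begin{equation*}
\Re w=\frac{\sinh\lambda}{\cosh\lambda-\cos\theta},\qquad |w|^2=\frac{\cosh\lambda+\cos\theta}{\cosh\lambda-\cos\theta},\qquad L=\int\frac{2\,d\sigma_s(y)}{(1-y)w+(1+y)w^{-1}}.
\end{equation*}
We have $\dot\lambda=-\Re(L+bw+aw^{-1})$, and \eqref{sys} gives
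\begin{equation*}
\dot L=\left(\frac b{1-u}+\frac a{1+u}\right)L=\frac{b(1-w^2)+a(1-w^{-2})}2\,L.
\end{equation*}
The integral formula shows that $L$ is a nonnegative combination of $w$ and $\bar w$. The inequalities $\Re(w^{\pm2}L)\le|w|^{\pm2}\Re L$ hold for these two values of $L$, and hence in general. Inserting them in $\dot X=-X\dot\lambda/\sinh\lambda+\coth(\lambda/2)\Re\dot L$ yields \eqref{Xineq}.

Next let $d_\pm=\cosh\lambda-\cos(\theta\pm\varphi)$. For either sign,
\begin{equation*}
X=(1+\cosh\lambda)\int d_\pm^{-1}\,d\tilde\sigma_s(e^{i\varphi}).
\end{equation*}
Thus $m\le X\le m\coth^2(\lambda/2)$. Since $2/(1+\cosh\lambda)=1-\tanh^2(\lambda/2)$, we get $\dot X\ge\frac12X(X-m)\ge\frac12(X-m)^2$. As $X$ is finite up to time $t$, this forces $X-m\le2/(t-s)$.

The Herglotz kernel has squared modulus at most $(1+\cosh\lambda)/d_+$, and $|u_s-\cos\varphi|^2=d_+d_-$. So the first two bounds in \eqref{Xbounds} follow from the Cauchy--Schwarz inequality. The third follows from $(d_+d_-)^{-1}=(d_+^{-1}+d_-^{-1})/(d_++d_-)$ and $d_++d_-\ge2(1-|\cos\theta|)$.
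\end{proof}

\begin{cor}\label{Kbound}
For every pair and every $t>0$, we have $|K(t,\cdot)|^2\le4(1-p)(p+1/t)$ on $\mathbb D$. In particular, $\sigma_t$ has no atoms.
\end{cor}
\begin{proof}
Since $|\alpha u+\beta|\le\alpha(1+\cosh\lambda)$, Lemma \ref{X} at $s=0$ gives $|K(0,\cdot)|^2\le(m+2\alpha)(m+2/t)$ on $\Omega_t$. Now use \eqref{subor}. Finally, $(\Re L)^2\le|L|\,|L+2\Phi|=|K|^2$, so $\tilde\sigma_t$ has a bounded density.
\end{proof}

We now turn to real solutions. The linearization of \eqref{sys} is the traceless system
\begin{equation}\label{lin}
\frac d{ds}\begin{pmatrix}\delta u\\ \delta g\end{pmatrix}=\begin{pmatrix}-(\alpha+2ug)&1-u^2\\ g^2&\alpha+2ug\end{pmatrix}\begin{pmatrix}\delta u\\ \delta g\end{pmatrix},
\end{equation}
and the slope $r=-\delta g/\delta u$ satisfies
\begin{equation}\label{ric}
\dot r=(1-u^2)r^2+2(\alpha+2ug)r-g^2.
\end{equation}
The \emph{lifetime} $\ell$ of $(x,\gamma,\rho)\in\mathbb R^3$ is the maximal existence time of the solution $(u,g,r)$ of \eqref{sys} and \eqref{ric} with this initial value. It is lower semicontinuous in $(x,\gamma,\rho,\alpha,\beta)$. For $s<\ell$ we have
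\begin{equation}\label{J}
J_s:=\partial_xu_s(x,\gamma)-\rho\,\partial_\gamma u_s(x,\gamma)=\exp\left(-\int_0^s\left[\alpha+2ug+(1-u^2)r\right]\right)>0.
\end{equation}
For a measure $\sigma$ and a real $x\notin\supp\sigma$, we write
\begin{equation*}
[\sigma,x]=\left(x,\ \int\frac{d\sigma(y)}{x-y},\ \int\frac{d\sigma(y)}{(x-y)^2}\right).
\end{equation*}
The next lemma describes the complement of the support by real characteristics, in the spirit of \cite{Bia3,Zho}.

\begin{lem}\label{real}
Let $t>0$.
\begin{enumerate}
\item Suppose that $x\in\mathbb R\setminus\supp\sigma_0$ and that $[\sigma_0,x]$ has lifetime greater than $t$. Then all nonreal points near $x$ belong to $\Omega_t$. For $s\le t$, we have $u_s\notin\supp\sigma_s$ and $(u_s,g_s,r_s)=[\sigma_s,u_s]$, and the mass $\sigma_s((u_s,\infty))$ does not depend on $s$.
\item Let $x'\in\mathbb R\setminus\supp\sigma_t$. Then $\eta_t$ extends analytically near $x'$, with real values and positive derivative on the real axis. If $x=\eta_t(x')\ne\pm1$, then $x\notin\supp\sigma_0$, the lifetime of $[\sigma_0,x]$ exceeds $t$, and $u_t=x'$.
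\end{enumerate}
\end{lem}
\begin{proof}
(1) For complex $w$ near $x$, the solution $(u_s(w),g_s(w))$ of \eqref{sys} issued from $(w,G(0,w))$ exists on $[0,t]$. It is analytic in $w$ and real for real $w$, and $u_s'(x)=J_s>0$. Hence, on a small disc around $x$, nonreal points stay nonreal during $[0,t]$. They therefore follow the L\"owner flow, belong to $\Omega_t$, and satisfy $G(s,u_s(w))=g_s(w)$. So $G(s,\cdot)$ extends analytically across $u_s(x)$ with real values, and $u_s(x)\notin\supp\sigma_s$ by Stieltjes inversion. Differentiating in $w$ identifies $r_s$.

The path $s\mapsto U_s$ is norm continuous \cite[Lemma 8]{Bia1}. Thus the spectral projection of $2PQ_sP-P\in P\mathscr AP$ for $(u_s,\infty)$ is norm continuous, and its trace is constant.

(2) For $w\in\mathbb C^+$, the point $\tilde u_s(w)=\phi_s(\eta_t(w))$ lies in $\mathbb C^+$ and equals $u_{s-t}(w,G(t,w))$. This expression is analytic near $x'$ and real on the real axis, so its derivative at $x'$ is positive. By the first equation of \eqref{sys}, the function $(1-u^2)G(s,u)$ then extends analytically across $\tilde u_s(x')$ with real values. Hence $(1-y^2)\,d\sigma_s(y)$ vanishes near this point.

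It follows that $\tilde u_s(x')\notin\supp\sigma_s$, by Corollary \ref{Kbound} when $s>0$ and because $x\ne\pm1$ when $s=0$. By norm continuity, the distance from $\tilde u_s(x')$ to $\supp\sigma_s$ is bounded below on $[0,t]$. So $(\tilde u_s(w),G(s,\tilde u_s(w)))$ solves \eqref{sys} for all $w$ near $x'$. Differentiating in $w$ shows that $[\sigma_s,\tilde u_s(x')]$ solves \eqref{sys} and \eqref{ric} on $[0,t]$.
\end{proof}

\begin{cor}\label{walls}
Let $t>0$. If $b>0$, then $1\notin\supp\sigma_t$. If $a>0$, then $-1\notin\supp\sigma_t$.
\end{cor}
\begin{proof}
By the reflection, it suffices to treat $b>0$. The real characteristic ending at $x'>1$ satisfies $u_s>1$ and $g_s,r_s>0$. Hence
\begin{equation*}
\dot u\le-2b,\qquad 4bg_s\le c-\alpha^2\le\|K(t,\cdot)\|_\infty^2,\qquad \dot r\le2(\alpha+2ug)r.
\end{equation*}
As $x'\downarrow1$, the point $\eta_t(x')$ decreases to some $x_0\ge1+2bt$, and these solutions remain uniformly bounded on $[0,t]$. So $[\sigma_0,x_0]$ has lifetime greater than $t$, and $u_t=1$. Apply Lemma \ref{real}(1).
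\end{proof}

\begin{rem}
In the last proof, the nonreal points near $x_0$ belong to $\Omega_t$, while the real points just to the left of $x_0$ do not. So $\Omega_t$ has a slit unless $p=q=1/2$, and it is then not a Jordan domain, contrary to \cite[Proposition 2.1]{Ham2}. For this reason we use no boundary regularity from that paper. Its main theorem is unaffected: by \cite[Lemma 4.4]{IU}, the identity $i^*=-\chi_{orb}$ holds once $K(t,\cdot)\in H^3(\mathbb D)$ for all $t>0$, and Corollary \ref{Kbound} supplies this.
\end{rem}

\section{Extremal properties of the real characteristics}

Call a triple \emph{admissible} if it equals $[\sigma,x]$ for a measure $\sigma$ of mass $m$ on $[-1,1]$ and a point $x\in[-1,1]\setminus\supp\sigma$. An admissible triple $(x,\gamma,\rho)$ has $\rho>0$ and satisfies
\begin{equation}\label{adm}
\gamma^2\le m\rho,\qquad (1-x^2)\rho+2x\gamma\ge m.
\end{equation}
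The first inequality is Cauchy--Schwarz. In the second, the difference of the two sides is $\int(1-y^2)(x-y)^{-2}d\sigma(y)$.

Conversely, let $|x|<1$ and assume \eqref{adm}. The line through $(\gamma,\rho)$ on which $(1-x^2)\rho+2x\gamma$ is constant meets the region $\gamma^2\le m\rho$ in a compact segment. Its endpoints have the form $[m\delta_{y_\pm},x]$, and the second inequality says that $|y_\pm|\le1$. Taking convex combinations of the two atoms, we obtain the following.
\begin{quote}
$(*)$ If $|x|<1$ and \eqref{adm} holds, then $(x,\gamma,\rho)$ lies on a segment of admissible triples, parametrized affinely by $\gamma$, whose endpoints come from single atoms.
\end{quote}

From \eqref{sys} we also have
\begin{equation*}
\tfrac d{ds}(1-u)=2b-(1-u)\big(\alpha+(1+u)g\big),\qquad \tfrac d{ds}(1+u)=2a-(1+u)\big(\alpha-(1-u)g\big).
\end{equation*}
So both conditions $|u|\le1$ and $|u|<1$ persist during the lifetime. By Lemma \ref{real}(1), admissibility persists too.

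\begin{lem}\label{limit}
Suppose that $\overline{\Omega_t}$ meets $\mathbb T$. Then $t\le T_0$, with $T_0$ as in \eqref{T0}. If moreover $ab>0$, then for every $t'<t$ some admissible triple with $|x|<1$ has lifetime greater than $t'$.
\end{lem}
\begin{proof}
Take nonreal $z_n\in\Omega_t$ with $|z_n|\to1$, and fix $0<t_1<t$. Along their trajectories $\lambda\to0$ uniformly, and by Lemma \ref{X} both $X$ and $g$ are uniformly bounded on $[0,t_1]$. A subsequence of the trajectories thus converges uniformly on $[0,t_1]$ to a solution $(u,g)$ of \eqref{sys} with $u_s\in[-1,1]$. If $u_s=1$ for some $s\in(0,t_1)$, then $0=\dot u_s=-2b$. Likewise, $u_s=-1$ forces $a=0$. Hence $\kappa\to a+b=\alpha$ at every $s\in(0,t_1)$.

Now \eqref{Xineq} is a linear differential inequality for $1/X$, and $X\ge m$. Integrating it gives
\begin{equation*}
\int_0^{t_1}\frac{\exp\int_0^s\kappa}{1+\cosh\lambda}\,ds\le\frac1m.
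\end{equation*}
In the limit we get $\int_0^{t_1}e^{\alpha s}ds\le2/m$, that is, $t_1\le T_0$.

Let $ab>0$, so that $|u_s|<1$ on $(0,t_1)$. Along the $n$-th trajectory put
\begin{equation*}
r=-\frac{\Im g}{\Im u}=\int\frac{d\sigma_s(y)}{|u-y|^2}.
\end{equation*}
By \eqref{Xbounds}, for large $n$ this is uniformly bounded on $[\varepsilon,t_1-\varepsilon]$. In particular, the limit $g$ is real. Taking imaginary parts in \eqref{sys} gives
\begin{equation*}
\dot r=\left(1-(\Re u)^2+2(\Im u)^2\right)r^2+2(\alpha+2\,\Re u\,\Re g)\,r-(\Re g)^2.
\end{equation*}
As for \eqref{adm}, we have $|g|^2\le mr$ and $(1-(\Re u)^2+(\Im u)^2)r+2\,\Re u\,\Re g\ge m$. A further subsequence therefore converges to a real solution of \eqref{sys} and \eqref{ric} on $[\varepsilon,t_1-\varepsilon]$ which satisfies \eqref{adm}. By $(*)$, its value at time $\varepsilon$ is admissible, and its lifetime exceeds $t_1-2\varepsilon$.
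\end{proof}

\begin{lem}\label{corner}
The lifetime of an admissible triple is at most $T_0$, and it is the first positive zero of $J_s$. The triples $[m\delta_{-1},1]$ and $[m\delta_1,-1]$ have lifetimes $t_{p,q}$ and $t_{p,1-q}$, respectively.
\end{lem}
\begin{proof}
If $t<\ell$, then $\overline{\Omega_t}$ meets $\mathbb T$ by Lemma \ref{real}(1). So $\ell\le T_0$ by Lemma \ref{limit}. Since $|u|\le1$ and $g^2\le mr$, we must have $r_s\to\infty$ as $s\to\ell$. By \eqref{ric} and \eqref{J}, $r_s\le\rho J_s^{-2}$. Hence $J_\ell=0$.

For $\sigma=m\delta_{-1}$ and a starting point $x$, we find $\dot u_0=-(x+\beta-m)$ and $c=1-8pq/(x+1)$. At $x=1$, this gives $c=k^2=2b-\alpha\beta$ and $dc/dx=2pq$. So \eqref{explicit} reads
\begin{equation*}
u_s=1-2b\left(\frac{\sinh ks}k-\frac{\cosh ks-1}{k^2}\right).
\end{equation*}
Differentiating \eqref{second} in $x$ gives $\ddot J=k^2J+2pq\,u_s$, with $J_0=1$ and $\dot J_0=-1$. The operator $\partial_t^2-k^2$ sends the first line of \eqref{Jpq} to $2pq$ and the second line to $2pq(u_t-1)$, and the initial values agree. Thus $J_s=J_{p,q}(s)$. The other triple is obtained by the reflection.
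\end{proof}

We first compare single atoms with these two triples. Put $A=(1+u)g$, $B=(1-u)g$ and $V=g^2/r$. Then $g=(A+B)/2$, and \eqref{sys} and \eqref{ric} become
\begin{equation}\label{ABV}
\dot A=g(2a+A),\qquad \dot B=g(2b-B),\qquad \dot V=-(A-V)(V+B).
\end{equation}

\begin{lem}\label{atoms}
If $x,y\in[-1,1]$ and $x\neq y$, then $[m\delta_y,x]$ has lifetime at most $T(p,q)$.
\end{lem}
\begin{proof}
By the reflection, we may assume that $y<x$. Then $g>0$ throughout. Mark with a star the solution issued from $[m\delta_{-1},1]$. Initially,
\begin{equation*}
A_0\ge m=A_0^*,\qquad B_0\ge0=B_0^*,\qquad V_0=m=V_0^*.
\end{equation*}
With the clock $h=\int_0^sg$, the first two equations of \eqref{ABV} integrate to
\begin{equation*}
A=(A_0+2a)e^h-2a\ge(m+2a)e^h-2a,\qquad B=2b+(B_0-2b)e^{-h}\ge2b(1-e^{-h}).
\end{equation*}
Both bounds are equalities for the starred solution, and both are nondecreasing in $h$. Since $\dot h=(A+B)/2$, scalar comparison gives $h\ge h^*$. Therefore $A\ge A^*$ and $B\ge B^*$ as long as both solutions live.

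Admissibility gives
\begin{equation*}
A^*-V^*=\frac{g^*}{r^*}\int\frac{1+y'}{(u^*-y')^2}\,d\sigma_s^*(y')\ge0,
\end{equation*}
and clearly $V^*+B^*\ge0$. Thus $\dot V^*\ge-(A-V^*)(V^*+B)$, and a second scalar comparison gives $V\le V^*$. Hence $r=g^2/V\ge r^*$. As $r^*$ blows up at time $t_{p,q}$, the lemma follows.
\end{proof}

To pass from single atoms to arbitrary measures, we need a concavity property. In its proof, $\Theta$ is the quasimomentum of Marchenko and Ostrovskii \cite{MO}. A closely related convexity theorem, for periodic Jacobi matrices, is due to Black, Damanik, Fillman and Young \cite[Theorem 2.1]{BDFY}. We need a statement for entire functions, which we prove directly.

\begin{lem}\label{concave}
Let $f$ be a real entire function such that $f(v)\notin[-1,1]$ for $v\notin\mathbb R$. Assume that, for some $\theta\in\mathbb R$ and $s>0$,
\begin{equation}\label{asym}
f(v)=\cos(\theta+sv)+O\left(|v|^{-1}e^{s|\Im v|}\right),\qquad |v|\to\infty.
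\end{equation}
Then, on every real interval where $|f|<1$, the derivative $f'$ does not vanish and $(1-f^2)/(f')^2$ is concave.
\end{lem}
\begin{proof}
The cosine is a covering map from $\mathbb C^+$ onto $\mathbb C\setminus[-1,1]$. So $f=\cos\Theta$ on $\mathbb C^+$, with $\Theta$ analytic and
\begin{equation*}
0<\Im\Theta=\log2+\frac1\pi\int_0^\pi\log|f-\cos\varphi|\,d\varphi.
\end{equation*}
Each $f-\cos\varphi$ is real and of exponential type. It has zeros $v_j$ by \eqref{asym}, and they are all real. By Hadamard's factorization, the derivative of $\log|f-\cos\varphi|$ with respect to $\Im v$ is $\sum_j\Im v/|v-v_j|^2>0$. Hence $\Re\Theta'>0$ on $\mathbb C^+$.

We claim that
\begin{equation*}
W:=\Im\Theta\cdot\Re\frac1{\Theta'}-\Im v\ge0\quad\text{on }\mathbb C^+.
\end{equation*}
In the local coordinate $\Theta=\vartheta_1+i\vartheta_2$, the function $M=\Im v$ is harmonic and $W=\vartheta_2\partial_2M-M$. Therefore
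\begin{equation*}
\Delta W=2\partial_2^2M=\frac2{\vartheta_2}\,\partial_2W,
\end{equation*}
and $W$ obeys the strong minimum principle. On each half-plane $\Im v\ge\delta>0$, \eqref{asym} gives $\Theta=\theta+sv+O(1/|v|)$ modulo $2\pi$ as $v\to\infty$. Cauchy's estimate on the disc of radius $\Im v/2$ then gives $\Theta'=s+O(1/(|v|\Im v))$. So $W\to0$ at infinity in each such half-plane. Since also $W\ge-\Im v$, a negative infimum would be attained in $\mathbb C^+$. Then $W$ would be a negative constant, which is impossible. This proves the claim.

Let $v_0$ be real with $|f(v_0)|<1$. Then $f'(v_0)\ne0$, since otherwise some values in $(-1,1)$ would have nonreal preimages. So $\Theta$ extends analytically across $v_0$, with real values and $\Theta'>0$ on the real axis. In terms of its local inverse $v(\Theta)$,
\begin{equation*}
W=-\tfrac13\vartheta_2^3\,v'''(\vartheta_1)+O(\vartheta_2^5),
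\end{equation*}
whence $v'''\le0$. Finally, $(1-f^2)/(f')^2=(v')^2$, and the second derivative of this function with respect to $v$ is $2v'''/v'\le0$.
\end{proof}

Fix $x\in(-1,1)$. Let $\mathcal U$ be the open set of $(s,\gamma)\in(0,\infty)\times\mathbb R$ such that $|u_{s'}(x,\gamma)|<1$ for all $s'\in[0,s]$. For such $(s,\gamma)$, the solution of \eqref{sys} exists on $[0,s]$, because $g=(\dot u+\alpha u+\beta)/(1-u^2)$ stays bounded. The off-diagonal entries in \eqref{lin} are then nonnegative and the upper one is positive, so $\partial_\gamma u_s>0$. We define the \emph{critical slope}
\begin{equation*}
\Gamma_s(\gamma)=\frac{\partial_xu_s(x,\gamma)}{\partial_\gamma u_s(x,\gamma)},\qquad(s,\gamma)\in\mathcal U.
\end{equation*}
Thus $J_s$ has the sign of $\Gamma_s(\gamma)-\rho$. The next lemma is the key step. Its convexity statement is of the same type as the Ma--Trudinger--Wang condition in optimal transport \cite{MTW}.

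\begin{lem}\label{convex}
The function $\Gamma_s(\gamma)$ decreases in $s$. It is convex in $\gamma$ on every interval $I$ such that $\{s\}\times I\subset\mathcal U$.
\end{lem}
\begin{proof}
The fundamental matrix of \eqref{lin} has determinant one. This gives
\begin{equation}\label{wronski}
\partial_s\Gamma_s=-\frac{1-u_s^2}{(\partial_\gamma u_s)^2}<0.
\end{equation}

We check that Lemma \ref{concave} applies to $u_s(x,\cdot)$ for each $s>0$. Write $x=\cos\theta$ with $0<\theta<\pi$, and use the variable $v=-\dot u_0/\sin\theta$, which is a real affine function of $\gamma$. By \eqref{second}, $c+v^2$ does not depend on $\gamma$. So \eqref{asym} follows from \eqref{explicit}.

Now let $\Im\gamma>0$. By \eqref{sys} and the conservation of $c$, the two functions $\omega_\pm=(u_s\pm1)g_s/\gamma$ solve the same Riccati equation with constant coefficients:
\begin{equation*}
\dot\omega=\frac\gamma2\left(\omega^2+1-x^2\right)+\alpha\omega-\alpha x-\beta,\qquad\omega_\pm(0)=x\pm1.
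\end{equation*}
Its flow consists of M\"obius maps. Its vector field points strictly into $\mathbb C^+$ at every point of $\mathbb R\cup\{\infty\}$, so $\omega_\pm(s)\in\mathbb C^+$ for all $s>0$. The identity $(u_s+1)\omega_-=(u_s-1)\omega_+$ holds for small $s$, and hence for all $s>0$ by analyticity. It excludes $u_s\in[-1,1]$. The case $\Im\gamma<0$ follows by conjugation.

By Lemma \ref{concave}, the right-hand side of \eqref{wronski} is convex in $\gamma$. So $\Gamma_s-\Gamma_\varepsilon$ is convex on $I$ for $0<\varepsilon<s$. As $\varepsilon\to0$, locally uniformly in $\gamma$,
\begin{equation*}
\partial_xu_\varepsilon=1-\varepsilon(\alpha+2x\gamma)+O(\varepsilon^2),\qquad\partial_\gamma u_\varepsilon=\varepsilon(1-x^2)-\varepsilon^2x\dot u_0+O(\varepsilon^3).
\end{equation*}
Hence $\Gamma_\varepsilon$ differs from an affine function of $\gamma$ by $O(\varepsilon)$, and $\Gamma_s$ is a limit of convex functions.
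\end{proof}

\begin{pro}\label{extremal}
Every admissible triple with $|x|<1$ has lifetime at most $T(p,q)$.
\end{pro}
\begin{proof}
If $ab=0$, then one of $q$ and $1-q$ equals $1-p$. For $J_{p,1-p}$ we have $k=\alpha$, and the second line of \eqref{Jpq} vanishes. Hence $t_{p,1-p}=T_0$, and Lemma \ref{corner} gives the result.

Let $ab>0$. We first show that $|u_\ell|<1$ for every admissible triple with $|x|<1$, where $u_\ell$ is given by \eqref{explicit}. Suppose, say, that $u_\ell=1$. Then $\dot u_\ell\ge0$, so $\dot u_\ell=2b$ by \eqref{second}. As $s\uparrow\ell$, we get $1-u^2\sim4b(\ell-s)$ and $(1-u^2)g\to4b$. Since $0\le V\le m$ and $ug>0$ near $\ell$, \eqref{ABV} gives
\begin{equation*}
\dot V=V^2-2ugV-(1-u^2)g^2\le m^2-\frac{4b+o(1)}{\ell-s}.
\end{equation*}
This contradicts $V\ge0$. The case $u_\ell=-1$ follows by the reflection.

Now suppose that an admissible triple with $|x|<1$ has lifetime greater than $T=T(p,q)$. Let $(x,\gamma,\rho(\gamma))$ be the segment through it given by $(*)$. By Lemma \ref{atoms}, the endpoints of the segment have lifetime at most $T$. By lower semicontinuity, there is an interval $(\gamma_1,\gamma_2)$ on which the lifetime exceeds $T$, and whose endpoints have lifetimes $\ell_1,\ell_2\le T$.

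On this interval, the function $\Gamma_T(\gamma)-\rho(\gamma)$ is positive by \eqref{J} and convex by Lemma \ref{convex}. By the first step, $(\ell_i,\gamma_i)\in\mathcal U$, and Lemma \ref{corner} gives $\Gamma_{\ell_i}(\gamma_i)=\rho(\gamma_i)$. Therefore
\begin{equation*}
0<\Gamma_T(\gamma)-\rho(\gamma)\le\Gamma_{\ell_i}(\gamma)-\rho(\gamma)\longrightarrow0\qquad\text{as }\gamma\to\gamma_i,\quad i=1,2.
\end{equation*}
A positive convex function cannot tend to zero at both ends of an interval. This contradiction ends the proof.
\end{proof}

\section{Proof of the main result}

We use two results on random matrices. Let $(P_N,Q_N)$ be deterministic projections. First, if they converge in distribution to $(P,Q)$, then $(P_N,U_t^NQ_N(U_t^N)^*)$ converges almost surely in distribution to $(P,Q_t)$. This is asymptotic freeness; see \cite{Bia1,CDK}. Second, take $U_t$ free from $M_N(\mathbb C)$. By Banna, Capitaine and C\'ebron \cite[Theorem 1.1]{BCC}, for every self-adjoint polynomial $f$ and every $\delta>0$, almost surely for large $N$,
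\begin{equation}\label{inclusion}
\mathrm{spec}\,f\left(P_N,U_t^NQ_N(U_t^N)^*\right)\subset\mathrm{spec}\,f\left(P_N,U_tQ_NU_t^*\right)+(-\delta,\delta).
\end{equation}
The next proposition controls the right-hand side.

\begin{pro}\label{after}
Let $(P,Q)$ have traces $p,q$, and let $t\ge T(p,q)$.
\begin{enumerate}
\item The support of $\sigma_t$ is a nondegenerate interval. It contains $-1$ if and only if $a=0$, and it contains $1$ if and only if $b=0$.
\item If pairs of projections $(P_n,Q_n)$, free from $U_t$, converge in distribution to $(P,Q)$, then $\limsup_n\|f(P_n,U_tQ_nU_t^*)\|\le\|f(P,Q_t)\|$ for every polynomial $f$.
\end{enumerate}
\end{pro}
\begin{proof}
We claim that
\begin{equation}\label{outside}
|\eta_t(x')|>1\qquad\text{for every }x'\in\mathbb R\setminus\supp\sigma_t.
\end{equation}
Otherwise, since $\eta_t'>0$, we could move $x'$ slightly so that $|\eta_t(x')|<1$. Lemma \ref{real}(2) would then contradict Proposition \ref{extremal}.

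(1) By \eqref{outside} and the conservation of mass in Lemma \ref{real}(1), all of $\sigma_t$ lies on one side of any $x'\notin\supp\sigma_t$. So the support is an interval, which is nondegenerate because $\sigma_t$ has no atoms. If $b=0$, then $u_s(1,\gamma)=1$ for all $s,\gamma$. In that case $1\notin\supp\sigma_t$ would give $\eta_t(1)=1$, against \eqref{outside}. The case $b>0$ is Corollary \ref{walls}, and the point $-1$ is handled by the reflection.

(2) After passing to a subsequence, a single choice of exchange and complements brings all the pairs $(P_n,Q_n)$ to the form \eqref{normal}. This choice does not change the value of $T$ for the limit. So we may assume \eqref{normal} for all $n$. Then $\alpha_n\to\alpha$, $\beta_n\to\beta$, and $\sigma_0^n\to\sigma_0$ weakly.

Let $x'\notin\supp\sigma_t$. By \eqref{outside} and Lemma \ref{real}(2), the point $\eta_t(x')$ is interior to a compact interval $I\subset\mathbb R\setminus[-1,1]$ on which the lifetime of $[\sigma_0,x]$ exceeds $t$. As $I$ avoids $[-1,1]$, we have $[\sigma_0^n,x]\to[\sigma_0,x]$ uniformly on $I$. For large $n$, these triples thus have lifetime greater than $t$, and their positions at time $t$ converge uniformly to a strictly increasing function of $x\in I$. These positions cover a fixed neighborhood of $x'$, which avoids $\supp\sigma_t^n$ by Lemma \ref{real}(1). By compactness, $\supp\sigma^n_t$ eventually lies in any given neighborhood of $\supp\sigma_t$.

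By \eqref{halmos} and faithfulness, $\|f(P,Q_t)\|$ is the largest of the numbers
\begin{equation*}
\max_{y\in\supp\sigma_t}\|f(P^y,Q^y)\|,\qquad |f(0,1)|\,\mathbf 1_{a>0},\qquad|f(0,0)|\,\mathbf 1_{b>0},
\end{equation*}
and the same formula holds for each $n$. For the limit pair, (1) allows us to drop both indicators, because $f(0,1)$ and $f(0,0)$ are direct summands of $f(P^y,Q^y)$ at $y=-1$ and $y=1$, respectively. The assertion follows.
\end{proof}

\begin{proof}[Proof of Theorem \ref{main}]
Write $T=T(p,q)$. Suppose that $\overline{\Omega_t}$ meets $\mathbb T$ for some pair. If $ab=0$, then $t\le T_0=T$ by Lemma \ref{limit}. If $ab>0$, then $t\le T$ by Lemma \ref{limit} and Proposition \ref{extremal}. This proves the first assertion.

Let $t\ge T$. Statement (3) is part of Proposition \ref{after}(1). In (2), the upper bound follows from \eqref{inclusion}, applied to $f^*f$, and Proposition \ref{after}(2). The lower bound follows from convergence in distribution. It suffices here to treat a countable dense set of polynomials.

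For (4), recall that the universal unital $C^*$-algebra of two projections consists of the continuous functions $[-1,1]\to M_2(\mathbb C)$ that are diagonal at $\pm1$ \cite{RS}. By \eqref{halmos} and Corollary \ref{walls}, for every $t>0$ we have
\begin{equation}\label{Cstar}
C^*(1,P,Q_t)\cong\left\{F\in C(\supp\sigma_t,M_2(\mathbb C)):F\text{ is diagonal on }\{\pm1\}\cap\supp\sigma_t\right\}\oplus\mathbb C^d,
\end{equation}
where $d=\mathbf 1_{a>0}+\mathbf 1_{b>0}$. For $t\ge T$, Proposition \ref{after}(1) shows that the isomorphism class of this algebra depends only on $p,q$. If $P,Q$ are free, then so are $P,Q_t$. This gives (4).

Now let $t<T$. By the reflection, we may assume that $T=t_{p,q}$. Consider the orthogonal pair, with $\sigma_0=m\delta_{-1}$. By Lemmas \ref{corner} and \ref{real}(1), we have $1\in\overline{\Omega_t}$, which is the second assertion.

Choose $x<1$ so close to $1$ that $[m\delta_{-1},x]$ still has lifetime greater than $t$. By Lemma \ref{real}(1), its position $u_t$ lies strictly to the right of $y_0=\max\supp\sigma_t$. Fix $y_1\in(y_0,u_t)$, and consider the commuting pair with
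\begin{equation*}
\sigma_0^\varepsilon=(m-\varepsilon)\delta_{-1}+\varepsilon\delta_1.
\end{equation*}
For small $\varepsilon>0$, the triple $[\sigma_0^\varepsilon,x]$ has lifetime greater than $t$, and its position satisfies $u_t^\varepsilon>y_1$. This point is outside $\supp\sigma_t^\varepsilon$, with mass $m-\varepsilon$ on its left and mass $\varepsilon$ on its right. So (3) fails. The first summand in \eqref{Cstar} then has a nontrivial central projection, whereas it has none for a free pair. Counting central projections shows that (4) fails.

Finally, approximate this commuting pair in distribution by diagonal projections $(P_N^\varepsilon,Q_N^\varepsilon)$. By asymptotic freeness, with probability tending to one,
\begin{equation*}
\left\|P_N^\varepsilon U_t^NQ_N^\varepsilon(U_t^N)^*P_N^\varepsilon\right\|>\frac{1+y_1}2.
\end{equation*}
This remains true for $\varepsilon=\varepsilon_N$ tending to zero slowly enough. The matrices then converge in distribution to the orthogonal pair, for which $\|PQ_tP\|=(1+y_0)/2$. So (2) fails as well.
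\end{proof}

\begin{proof}[Proof of Proposition \ref{values}]
Lemma \ref{corner} gives $T(p,q)\le T_0$, and we saw in the proof of Proposition \ref{extremal} that $t_{p,1-p}=T_0$. This proves \eqref{T0}.

As $k\to0$, the last bracket of \eqref{Jpq} equals $k^2(t^3/3-t^4/12)+O(k^4)$. For $q=p$ we have $k^2=2\alpha-\alpha^2$, whence $J_{p,p}(2)=-\frac23\alpha+O(\alpha^2)$. Thus $t_{p,p}<2<T_0$ for small $\alpha>0$.

As $p\to0$, put $v=pe^t$. Uniformly for $0\le t\le\log(1/p)$, \eqref{Jpq} gives
\begin{equation*}
e^tJ_{p,2p}(t)=1-2v^2+o(1),\qquad e^tJ_{p,1-2p}(t)=(1-v)^2-v^2+o(1).
\end{equation*}
The first zeros occur at $v=1/\sqrt2+o(1)$ and $v=1/2+o(1)$, respectively. Hence $t_{p,2p}-t_{p,1-2p}\to\frac12\log2$.
\end{proof}

\begin{thebibliography}{99}
\bibitem{BCC} M. Banna, M. Capitaine, G. C\'ebron. Strong convergence of multiplicative Brownian motions on the general linear group. arXiv:2507.13922.
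\bibitem{Bia1} P. Biane. Free Brownian motion, free stochastic calculus and random matrices. \emph{Fields Inst. Commun.} 12 (1997), 1--19.
\bibitem{Bia2} P. Biane. Segal--Bargmann transform, functional calculus on matrix spaces and the theory of semi-circular and circular systems. \emph{J. Funct. Anal.} 144 (1997), 232--286.
\bibitem{Bia3} P. Biane. On the free convolution with a semi-circular distribution. \emph{Indiana Univ. Math. J.} 46 (1997), 705--718.
\bibitem{BDFY} A. Black, D. Damanik, J. Fillman, G. Young. Dispersive estimates for limit-periodic Schr\"odinger operators. arXiv:2611.31497.
\bibitem{CDK} B. Collins, A. Dahlqvist, T. Kemp. The spectral edge of unitary Brownian motion. \emph{Probab. Theory Related Fields} 170 (2018), 49--93.
\bibitem{CK} B. Collins, T. Kemp. Liberation of projections. \emph{J. Funct. Anal.} 266 (2014), 1988--2052.
\bibitem{DH1} N. Demni, T. Hamdi. Support of the Brown measure of the product of a free unitary Brownian motion by a free self-adjoint projection. arXiv:2002.04585.
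\bibitem{DH2} N. Demni, T. Hamdi. Spectral distribution of the free Jacobi process with equal rank projections. arXiv:2501.07552.
\bibitem{DHH} N. Demni, T. Hamdi, T. Hmidi. Spectral distribution of the free Jacobi process. \emph{Indiana Univ. Math. J.} 61 (2012), 1351--1368.
\bibitem{Hal} P. R. Halmos. Two subspaces. \emph{Trans. Amer. Math. Soc.} 144 (1969), 381--389.
\bibitem{Ham1} T. Hamdi. Liberation, free mutual information and orbital free entropy. arXiv:1702.05783.
\bibitem{Ham2} T. Hamdi. Free mutual information for two projections. arXiv:1710.05986.
\bibitem{Ham3} T. Hamdi. Spectral distribution of the free Jacobi process, revisited. arXiv:1711.07382.
\bibitem{IU} M. Izumi, Y. Ueda. Remarks on free mutual information and orbital free entropy. \emph{Nagoya Math. J.} 220 (2015), 45--66.
\bibitem{MTW} X.-N. Ma, N. S. Trudinger, X.-J. Wang. Regularity of potential functions of the optimal transportation problem. \emph{Arch. Ration. Mech. Anal.} 177 (2005), 151--183.
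\bibitem{MO} V. A. Marchenko, I. V. Ostrovskii. A characterization of the spectrum of Hill's operator. \emph{Math. USSR Sb.} 26 (1975), 493--554.
\bibitem{RS} I. Raeburn, A. M. Sinclair. The $C^*$-algebra generated by two projections. \emph{Math. Scand.} 65 (1989), 278--290.
\bibitem{Voi} D. Voiculescu. The analogues of entropy and of Fisher's information measure in free probability theory. VI. Liberation and mutual free information. \emph{Adv. Math.} 146 (1999), 101--166.
\bibitem{Zho} P. Zhong. On the free convolution with a free multiplicative analogue of the normal distribution. \emph{J. Theoret. Probab.} 28 (2015), 1354--1379.
\end{thebibliography}

\end{document}
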